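# Dimension-free robust generalization for kernel machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit ball of a reproducing kernel Hilbert space has Rademacher complexity $O(n^{-1/2})$ in every input dimension. When an adversary perturbs the examples, the known bounds either grow with the dimension $d$ or apply only to a relaxation of the robust loss. We prove dimension-free bounds for the exact robust loss and show that the classical rate does not survive. For the Gaussian kernel under $\ell_\infty$ attacks, the adversarial Rademacher complexity is $\min\{\sqrt{d/n},\,n^{-1/4}\}$ up to logarithmic factors, whenever $d$ is at least a fixed power of $n$. Under Euclidean attacks, the high-dimensional rate is $n^{-1/4}$ for the Laplace kernel and the ReLU neural tangent kernel. As an application, we determine how many examples are needed before a robust training margin guarantees robust test accuracy.

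## 1 Introduction

In kernel classification, we are given a bounded positive definite kernel $K$ on a subset of $\mathbb R^d$, and we select a predictor from the unit ball $\mathcal F$ of its reproducing kernel Hilbert space (RKHS). The *margin* of $f\in\mathcal F$ on an example $(x,y)$, with $y\in\{-1,1\}$, is $yf(x)$. For any $n$ examples and independent random signs $\sigma_i$,

$$
\mathbf E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\,y_if(x_i)\le\sqrt{\frac{\max_iK(x_i,x_i)}{n}} .
$$

Consequently, a training margin $\gamma$ guarantees small test error once $n\gg\gamma^{-2}$, whatever the dimension and the training algorithm [4].

In adversarially robust learning, the input may be displaced by any vector in a *perturbation set* $U$. The margin is then replaced by the *robust margin*

$$
m_f(x,y):=\inf_{\delta\in U}\,y f(x+\delta),
$$

and the relevant quantity is the *adversarial Rademacher complexity* [16, 26],

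$$
\mathfrak R_n(U):=\sup_{(x_i,y_i)_{i\le n}}\mathbf E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\,m_f(x_i,y_i).
$$

For linear predictors the infimum has a closed form, and $\mathfrak R_n$ is well understood [3, 16, 26]. The search for dimension-independent bounds beyond this case was taken up by Awasthi et al. [3], with later progress for networks in [23, 24].

For kernels, three approaches are available. One can let the adversary move in a ball of the feature space [6, 25], which removes $d$ but changes the loss. One can cover $\mathcal F$ in the uniform norm [18, 22], which for the Gaussian kernel gives constants at least exponential in $d$. Finally, one can discretize $U$ as in Mustafa et al. [19], which gives $\sqrt{d/n}$ up to logarithms. To our knowledge, the last is the best available bound for the exact loss, and it is vacuous for $d\ge n$. Whether kernel machines keep their dimension-free guarantee under attack has thus remained open.

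We show that they do for both standard attack models, but at a slower rate.

Section 2 sets up the problem and shows that any dimension-free bound must use the shape of $U$.

Section 3 contains the main results. For smooth kernels and $\ell_\infty$ attacks, we prove an upper bound of order $n^{-1/4}\sqrt{\log n}$ (Theorem 1) and a lower bound that matches the dependence on both $n$ and $d$ up to logarithms (Theorem 2). For Euclidean attacks, we treat rotation-invariant kernels with Hölder feature maps (Theorem 3). That bound is sharp for the Laplace and neural tangent kernels.

Section 4 shows that the classical sample size $\gamma^{-2}$ becomes $\gamma^{-4}$. The proofs are in the appendices.

## 2 Robust margins in a reproducing kernel Hilbert space

We equip the input space $\mathbb R^d$ with the normalized inner product

$$
\langle z,z'\rangle:=\mathbf E_j\,z_jz'_j=\frac1d\sum_{j=1}^dz_jz_j'.
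$$

Auxiliary spaces $\mathbb R^k$ carry the standard inner product, and $|\cdot|$ denotes the norm of any Hilbert space. Fix $B,r>0$ and put $R:=B+r$. Examples satisfy $|x|\le B$, and kernels are defined on the ball $|z|\le R$. The two attack models are

$$
U_\infty:=[-r,r]^d\quad\subset\quad U_2:=\{\delta:|\delta|\le r\}.
$$

This normalization covers the usual setting of bounded features, a fixed budget per feature, and a kernel bandwidth proportional to $\sqrt d$.

Throughout, $n\ge3$ and $0<\varepsilon\le1/2$. Positive constants $C,c$ may depend on the form of the kernel and on $B,r$, but never on $d$, $n$ or $\varepsilon$. The notation $\widetilde\Theta$ hides such constants and powers of $\log n$.

**Definition 1.** The *robust packing number* $\mathcal M_n(\varepsilon)$ is the largest number of functions in $\mathcal F$ whose vectors $(m_f(x_i,y_i))_{i\le n}$, on some common sample, are pairwise more than $\varepsilon$ apart in the maximum norm.

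A maximal packing is a cover. Hence, if all functions in $\mathcal F$ are bounded by $L$, Dudley's entropy bound gives

$$
\mathfrak R_n(U)\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^{L}\sqrt{\log\mathcal M_n(\varepsilon)}\,d\varepsilon\qquad(0<\alpha<L).\tag{1}
$$

### 2.1 Robust entropy vs. uniform entropy

Optimizing over perturbations does not increase uniform distances, so uniform covers pass to robust losses. Lee and Raginsky [18] use this fact for Wasserstein-robust risks. We need a version in which the two functions may be attacked at different points. It is immediate from the definition of $m_f$.

**Lemma 1.** *If the ranges $f(x+U)$ and $f'(x+U)$ are within Hausdorff distance $\varepsilon$, then $|m_f(x,y)-m_{f'}(x,y)|\le\varepsilon$.*

Uniform approximation alone gives the following baseline, in the spirit of [19, 27].

**Proposition 1.** *Suppose $K$ has a bounded Hölder feature map, with constants independent of $d$. For every $U\subset U_2$,*

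$$
\log\mathcal M_n(\varepsilon)\le Cd\,\varepsilon^{-2}\log(1/\varepsilon),\qquad \mathfrak R_n(U)\le C\sqrt{d/n}\,\log^{3/2}n .
$$

### 2.2 An illustrative example: the shape of $U$ matters

Take the Gaussian kernel $K(z,z')=e^{-|z-z'|^2/2}$ and $\beta=\min\{B,r/\sqrt2\}$. In dimension $d\ge n+2^n$, choose orthonormal vectors $e_i$ for $i\in[n]$ and $e_b$ for $b\in\{0,1\}^n$. Set

$$
x_i=\beta e_i,\qquad f_b=K(\beta e_b,\cdot),\qquad U=\operatorname{conv}\{\pm\beta(e_b-e_i):b_i=1\}\subset U_2 .
$$

If $b_i=1$, the maximum of $f_b$ on $x_i+U$ is $1$. If $b_i=0$, the unit vector $(e_b-e_i)/\sqrt2$ has inner product $\sqrt2\beta$ with $\beta e_b-x_i$, and at most $\beta/\sqrt2$ with every element of $U$. The maximum is then at most $e^{-\beta^2/4}$.

Taking all labels equal to $-1$ gives $\mathfrak R_n(U)\ge(1-e^{-\beta^2/4})/2$. Thus no vanishing dimension-free bound holds for all symmetric convex sets of radius $r$, even for an analytic kernel.

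## 3 Guarantees for the exact robust margin

### 3.1 Dimension-free bound for $\ell_\infty$ attacks

We first consider a family that includes the Gaussian and polynomial kernels.

**Assumption 1.** The kernel is

$$
K(z,z')=w(|z|^2)\,w(|z'|^2)\sum_{q\ge0}a_q\langle z,z'\rangle^q,
$$

where $w$ is positive and Lipschitz on $[0,R^2]$, $a_q\ge0$, and $\sum_qq^2a_qR^{2q}<\infty$. Neither $w$ nor $(a_q)$ depends on $d$.

**Theorem 1.** *Under Assumption 1, for $U=U_\infty$ and every $d$,*

$$
\log\mathcal M_n(\varepsilon)\le C\varepsilon^{-4}\log(n/\varepsilon)\log(1/\varepsilon),\qquad \mathfrak R_n(U_\infty)\le Cn^{-1/4}\sqrt{\log n}.
$$

Up to error $\varepsilon$, each $f\in\mathcal F$ depends on $|z|$ and about $\varepsilon^{-2}$ linear functionals. These functionals vary with $f$ and have no dimension-free uniform cover. By Lemma 1, however, it suffices to describe the set of values that the adversary can give them. We show that about $\varepsilon^{-2}$ random coordinates determine this set. The sampling step is a version of the empirical method for approximating zonoids [7].

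### 3.2 A matching lower bound

**Theorem 2.** *Let Assumption 1 hold with $a_0,\dots,a_{J+1}>0$ for an integer $J\ge1$, and let constants also depend on $J$. Suppose that $d\ge Cn^{1/(J+1)}\log^Cn$, and put*

$$
\gamma=\frac{\min\{\sqrt{d/n},\,n^{-1/4}\}}{C\log^Cn}.
$$

*There are points $x_1,\dots,x_n$ of norm at most $B$ with the following property. For every $\sigma\in\{-1,1\}^n$, some $f\in\mathcal F$ satisfies, for $U=U_\infty$ and all $i$,*

$$
\sigma_i\,m_f(x_i,-1)\ge\gamma\qquad\text{and}\qquad f(x_i)\le-\gamma .
$$

*In particular, $\mathfrak R_n(U_\infty)\ge\gamma$.*

The predictor stores the signs in blocks, each protected by an error-correcting code. An example names a block and a position. To succeed, the attack must supply a locally checkable proof about the bit at that position. Up to logarithms, the unit ball has room for $\gamma^{-2}$ blocks, each holding $\min\{d,\gamma^{-2}\}$ bits.

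**Remark 1.** Awasthi et al. [2] use the link between $\ell_\infty$ attacks and quadratic programming to prove computational hardness. Theorem 2 is statistical and needs no complexity assumption. Blockwise storage checked with a prover's help appears in annotated data streams [10], and codes appear in Feldman's lower bounds for empirical risk minimization [12].

### 3.3 Euclidean attacks with minimal smoothness

For Euclidean attacks we can also handle kernels that are not differentiable.

**Assumption 2.** There are Hilbert-space-valued functions $c_q$, independent of $d$, such that $K$ has the feature map

$$
\Phi(z)=\big(c_q(|z|)\otimes z^{\otimes q}\big)_{q\ge0}.
$$

For some $L$ and $\nu\in(0,1]$, in every dimension, $|\Phi(z)|\le L$ and $|\Phi(z)-\Phi(z')|\le L|z-z'|^\nu$ on the ball of radius $R$.

Assumption 1 implies Assumption 2 with $\nu=1$.

**Theorem 3.** *Under Assumption 2, for $U=U_2$ and every $d$,*

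$$
\log\mathcal M_n(\varepsilon)\le C\varepsilon^{-\max\{4,\,2/\nu\}}\log^C(n/\varepsilon),\qquad \mathfrak R_n(U_2)\le Cn^{-\min\{1/4,\,\nu/2\}}\log^Cn .
$$

The proof separates the polynomial degrees. Low degrees involve many directions, which need only be located coarsely relative to the data. High degrees require finer precision but involve fewer directions. The two costs balance at $\nu=1/2$.

### 3.4 Example bounds

**Corollary 1.** *For the Gaussian kernel, any fixed $\alpha>0$, and $d\ge n^\alpha$,*

$$
\mathfrak R_n(U_\infty)=\widetilde\Theta\big(\min\{\sqrt{d/n},\,n^{-1/4}\}\big)\qquad(n\to\infty).
$$

*The same holds for the kernel $(1+\langle z,z'\rangle)^p$, for an integer $p\ge2$, when $d\ge Cn^{1/p}\log^Cn$.*

In comparison, the linear kernel has $\mathfrak R_n(U_\infty)\le(B+r)/\sqrt n$ in our normalization [26]. The whole loss in the exponent therefore occurs between degrees one and two.

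The two-layer ReLU neural tangent kernel [15] is $|z||z'|\,\kappa(\cos\angle(z,z'))$, where

$$
\kappa(t)=t\kappa_0(t)+\kappa_1(t),\qquad\kappa_0(t)=\frac12+\frac{\arcsin t}{\pi},\qquad\kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.
$$

**Corollary 2.** *Let $d\ge n+2$. For the kernel $\exp(-|z-z'|^{2\nu})$ with $0<\nu\le1/2$,*

$$
\mathfrak R_n(U_2)=\widetilde\Theta(n^{-\nu/2}).
$$

*In particular, the rate for the Laplace kernel is $\widetilde\Theta(n^{-1/4})$. If $r<B$, the rate for the neural tangent kernel is also $\widetilde\Theta(n^{-1/4})$.*

**Remark 2.** For the Gaussian kernel under *Euclidean* attacks, we prove only the dimension-free upper bound of Theorem 3. The optimal exponent in that case is not determined here. We have also not optimized logarithmic factors or the dependence on $B$ and $r$.

## 4 Application: Margin bounds and robust overfitting

Let $P$ be a distribution of examples and $P_n$ the empirical distribution of $n$ independent draws. The robust test error of $f$ is $P(m_f\le0)$.

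The feature-space relaxation bounds $m_f(x,y)$ below by $yf(x)-\sup_{\delta\in U}|\Phi(x+\delta)-\Phi(x)|$. It gives no guarantee when the clean margins are smaller than this displacement, even if $f$ is robust on the whole sample. The next bound uses the actual robust margins.

**Theorem 4.** *Let Assumption 1 hold and let $U=U_\infty$.*

*(a) Fix $\gamma\in(0,1/2]$ and $t\ge1$. With probability at least $1-e^{-t}$, every $f\in\mathcal F$ satisfies*

$$
P(m_f\le0)\le P_n(m_f<\gamma)+C\sqrt{\frac{\min\{d\gamma^{-2},\gamma^{-4}\}\log^2(n/\gamma)+t}{n}} .
$$

*(b) Suppose $a_0,a_1,a_2>0$ and $d\ge C\sqrt n\log^Cn$. There is a distribution $P$ on which some member of $\mathcal F$ has zero robust error, and for which the following holds. For every sample of size $n$, some $f\in\mathcal F$ has robust margin at least $n^{-1/4}/(C\log^Cn)$ on all training examples, zero clean test error, and robust test error at least $1/2$.*

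In high dimension, about $\gamma^{-4}$ examples are therefore necessary and sufficient for a robust training margin $\gamma$ to guarantee small robust test error.

**Remark 3.** These statements concern guarantees that hold for all predictors of a given norm, however they were trained. A particular algorithm may do better. For a convex Lipschitz loss, exact regularized minimization of the robust empirical risk has excess risk $O(n^{-1/2})$ by stability [20]. Theorem 4(b) shows that norm and training margin alone cannot explain that rate.

## A Proofs for Section 2

### A.1 A covering lemma

The following is the standard perceptron argument for covering numbers; see [27].

**Lemma 2.** *Let $\mathcal V$ be a set of vectors of norm at most $b$ in a Hilbert space, and let $\eta>0$. For every $\theta$ there is a sum $\hat\theta$ of at most $|\theta|^2b^2/\eta^2$ vectors of the form $\pm(\eta/b^2)v$, $v\in\mathcal V$, such that*

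$$
|\hat\theta|\le2|\theta|,\qquad\sup_{v\in\mathcal V}|\langle\theta-\hat\theta,v\rangle|\le\eta .
$$

*Consequently:*

*(a) Let $\Phi$ be bounded and Hölder on the ball of radius $R$ in dimension $k$. The functions $\langle\theta,\Phi(\cdot)\rangle$ with $|\theta|\le2$ split into at most $\exp(Ck\varepsilon^{-2}\log(1/\varepsilon))$ classes of uniform diameter at most $\varepsilon$.*

*(b) Let $v_1,\dots,v_n$ have norm at most $1$. The linear maps $A$ into $\mathbb R^k$ with Hilbert–Schmidt norm $\|A\|_{\rm HS}\le a$ split into at most $\exp(Ca^2\eta^{-2}(k+\log n))$ classes, within each of which $\max_i|Av_i-A'v_i|\le\eta$.*

*Proof.* Start from $\hat\theta=0$. While some $v$ violates the desired inequality, add $(\eta/b^2)v$ with the sign of $\langle\theta-\hat\theta,v\rangle$. Each step decreases $|\theta-\hat\theta|^2$ by at least $\eta^2/b^2$. This bounds the number of steps and gives $|\theta-\hat\theta|\le|\theta|$.

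If $\mathcal V$ is finite and $|\theta|\le a$, there are at most $(2|\mathcal V|+1)^{a^2b^2/\eta^2}$ possible outputs. We group the vectors $\theta$ by output.

For (a), use accuracy $\varepsilon/4$ and let $\mathcal V$ be the image of a $(c\varepsilon)^{1/\nu}$-net, where $\nu$ is the Hölder exponent. The net has at most $(C/\varepsilon)^{k/\nu}$ points.

For (b), use accuracy $\eta/4$ and $\mathcal V=\{u\otimes v_i\}$, where $u$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points. ∎

### A.2 Proof of Proposition 1

Lemma 2(a) with $k=d$ and Lemma 1 give the entropy bound. Then apply (1) with $\alpha$ of order $n^{-1/2}$. ∎

## B Proofs for Section 3

Both upper bounds assign to each function a *signature* from a finite set, so that functions with equal signatures have nearly equal robust margins. Primes denote the objects associated with a second function $f'$.

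### B.1 Proof of Theorem 1

Fix a sample and put $k=\lceil\varepsilon^{-2}\rceil$. The map $\Psi(z)=(\sqrt{a_q}\,z^{\otimes q})_q$ is bounded and $L$-Lipschitz on the ball of radius $R$, where $L^2=\sum_qq^2a_qR^{2q-2}$. If $d\le k$, Proposition 1 gives the entropy bound, so assume $d>k$.

**Step 1: reduction to $k$ functionals.** Every $f\in\mathcal F$ can be written as

$$
f(z)=w(|z|^2)F(z),\qquad F(z)=\sum_q\sqrt{a_q}\,\langle\theta_q,z^{\otimes q}\rangle,
$$

with symmetric tensors satisfying $\sum_q|\theta_q|^2\le1$. Let $\theta_q[v]$ denote the contraction of one slot with $v$. Define a positive semidefinite operator $M$ by $\langle v,Mv\rangle=\sum_{q\ge1}|\theta_q[v]|^2$. Its trace is at most $1$. By Cauchy–Schwarz,

$$
|\partial_vF(z)|\le\sum_{q\ge1}q\sqrt{a_q}\,R^{q-1}|\theta_q[v]|\le L\langle v,Mv\rangle^{1/2}\qquad(|z|\le R).\tag{2}
$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, so that $\mu_{k+1}\le\varepsilon^2$. Let $T:\mathbb R^d\to\mathbb R^k$ give the coordinates along the first $k$ eigenvectors. The function $\tilde F(t):=F(T^*t)$ has the form $\langle\tilde\theta,\Psi(t)\rangle$ with $|\tilde\theta|\le1$.

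Let $\Lambda$ be the diagonal matrix with entries $\sqrt{\mu_1},\dots,\sqrt{\mu_k}$, each rounded up to a multiple of $\varepsilon$. For arguments of norm at most $R$, (2) gives

$$
|F(z)-\tilde F(Tz)|\le LR\varepsilon,\qquad|\tilde F(t)-\tilde F(t')|\le L|\Lambda(t-t')|.\tag{3}
$$

Put $G=\Lambda T$ and write $Gz=\mathbf E_j\,g_jz_j$ with $g_j\in\mathbb R^k$. Then

$$
\mathbf E_j|g_j|^2=\|G\|_{\rm HS}^2\le2+2k\varepsilon^2\le5 .
$$

**Step 2: the reachable sets are almost convex.** For $i\le n$, let

$$
Y_i(G):=\big\{\big(G\delta,\;|x_i+\delta|^2-|x_i|^2\big):\delta\in U_\infty\big\}
=\big\{\mathbf E_j\big(g_j\delta_j,\;2x_{ij}\delta_j+\delta_j^2\big):\delta\in U_\infty\big\}.
$$

A point of the convex hull is the expectation of the displayed vector for some random $\delta\in U_\infty$. The vector is additive over coordinates, so we may make the $\delta_j$ independent without changing its expectation. Its total variance is then at most

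$$
\frac1d\,\mathbf E_j\big[r^2|g_j|^2+(2r|x_{ij}|+r^2)^2\big]\le\frac Cd\le C\varepsilon^2 .
$$

Hence every point of $\operatorname{conv}Y_i(G)$ is within $C\varepsilon$ of $Y_i(G)$.

The support function of $Y_i(G)$ at $(u,s)\in\mathbb R^k\times\mathbb R$ is

$$
h_{G,i}(u,s)=\mathbf E_j\,\psi_s\big(\langle u,g_j\rangle+2sx_{ij}\big),\qquad\psi_s(t):=\max_{|\tau|\le r}(t\tau+s\tau^2).
$$

Each $\psi_s$ is $r$-Lipschitz, and $h_{G,i}$ is $(2Br+r^2)$-Lipschitz in $s$.

**Step 3: sampling coordinates.** Put $\bar g_j=g_j\mathbf 1\{|g_j|\le1/\varepsilon\}$. For $|u|\le1$, define

$$
\phi_{i,s,u}(j):=\psi_s\big(\langle u,\bar g_j\rangle+2sx_{ij}\big)-\psi_s(2sx_{ij}).
$$

These functions are bounded by $r/\varepsilon$ and have second moment at most $5r^2$. Since $\mathbf E_j|g_j-\bar g_j|\le5\varepsilon$,

$$
\big|h_{G,i}(u,s)-\mathbf E_j\psi_s(2sx_{ij})-\mathbf E_j\phi_{i,s,u}(j)\big|\le5r\varepsilon.\tag{4}
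$$

Let $\Gamma=\varepsilon\mathbb Z\cap[-1,1]$, $t=\log(2n|\Gamma|)$ and $N=\lceil t/\varepsilon^2\rceil$. Draw $j_1,\dots,j_N$ independently and uniformly from $[d]$, and set

$$
\Delta_{i,s}:=\sup_{|u|\le1}\Big|\frac1N\sum_{l=1}^N\phi_{i,s,u}(j_l)-\mathbf E_j\phi_{i,s,u}(j)\Big| .
$$

Symmetrization and the contraction inequality [17, Theorem 4.12] give

$$
\mathbf E\Delta_{i,s}\le4r\,\mathbf E\Big|\frac1N\sum_l\sigma_l\bar g_{j_l}\Big|\le4r\sqrt{5/N}.
$$

Talagrand's inequality [8] states that such a supremum $\Delta$, over functions bounded by $b$ with second moments at most $v$, exceeds $C(\mathbf E\Delta+\sqrt{vt/N}+bt/N)$ with probability at most $e^{-t}$. By a union bound, for each fixed $f$, with probability at least $1/2$,

$$
\max_{i\le n,\ s\in\Gamma}\Delta_{i,s}\le C\varepsilon.\tag{5}
$$

**Step 4: signatures.** Take any finite family in $\mathcal F$. The law of $(j_l)$ does not depend on $f$, so some choice of indices satisfies (5) for at least half of the family. Fix these indices. The signature of a function in that half consists of:

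1. the matrix $\Lambda$;
2. the class of $\tilde F$ in Lemma 2(a);
3. the class of $G$ in Lemma 2(b), for the vectors $x_i/B$ and accuracy $\varepsilon$;
4. for each $l\le N$, a nearest point to $\bar g_{j_l}$ in a fixed $\varepsilon$-net of the ball of radius $1/\varepsilon$ in $\mathbb R^k$.

The logarithm of the number of signatures is at most

$$
C\Big[k\log\tfrac1\varepsilon+k\varepsilon^{-2}\log\tfrac1\varepsilon+\varepsilon^{-2}(k+\log n)+Nk\log\tfrac1\varepsilon\Big]\le C\varepsilon^{-4}\log\tfrac n\varepsilon\log\tfrac1\varepsilon .
$$

Suppose $f$ and $f'$ have the same signature. Item 4, together with (4) and (5), gives $|h_{G,i}-h_{G',i}|\le C\varepsilon$ for $|u|\le1$ and $s\in\Gamma$. By Lipschitz continuity, this extends to all $|s|\le1$. The convex hulls of $Y_i(G)$ and $Y_i(G')$ are therefore within Hausdorff distance $C\varepsilon$. By Step 2, so are the sets themselves.

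Using item 3, we find for each $z\in x_i+U_\infty$ a point $z'\in x_i+U_\infty$ with

$$
|Gz-G'z'|+\big||z|^2-|z'|^2\big|\le C\varepsilon .
$$

Items 1 and 2, together with (3), now give

$$
|F(z)-F'(z')|\le|\tilde F(Tz)-\tilde F(T'z')|+C\varepsilon\le L|Gz-G'z'|+C\varepsilon\le C\varepsilon .
$$

Since $w$ is Lipschitz and both $w$ and $F$ are bounded, $|f(z)-f'(z')|\le C\varepsilon$. The argument is symmetric in $f$ and $f'$. By Lemma 1, their robust margins differ by at most $C_1\varepsilon$ on every example.

Thus $\mathcal M_n(C_1\varepsilon)$ is at most twice the number of signatures, and rescaling $\varepsilon$ proves the entropy bound. For $\alpha\ge1/n$, (1) yields $\mathfrak R_n\le4\alpha+C\log n/(\alpha\sqrt n)$. Take $\alpha$ of order $n^{-1/4}\sqrt{\log n}$. ∎

### B.2 Proof of Theorem 2

We use two published results.

* **Codes** (Spielman [21]). For every $N$ there is an encoding $E:\{0,1\}^N\to\{0,1\}^{N'}$, with $N\le N'\le CN$ and relative distance at least an absolute constant $\rho>0$, computed by a circuit of size $O(N)$. By prepending the message, we may assume that $E(a)$ begins with $a$.
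* **Short proofs of proximity** (Dinur's assignment testers [11], building on [5]). Fix $\rho'>0$. For every Boolean circuit of size $S\ge3$, there is a system of at most $CS\log^CS$ constraints, each involving at most $C$ input or auxiliary bits, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\rho'$ from all accepted inputs, every extension violates at least a fraction $c$ of the constraints.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1]$ such that, for every $N\ge2$, the following holds. There is a 3-CNF formula in variables $u,v\in\{0,1\}^{N'}$ and $\pi$, with at most $CN\log^C(2N)$ variables and clauses, for which*

$$
\operatorname{cost}(a,s):=\min_{u,v,\pi}\Big\{\#\text{violated clauses}+\|u-E(a)\|_1+\|v-E(e_s)\|_1\Big\}
$$

*equals $0$ if $a_s=1$ and is at least $c_0N$ if $a_s=0$. Here $a\in\{0,1\}^N$, and $e_s$ is the indicator of position $s\in[N]$.*

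*Proof.* Consider the circuit that accepts exactly the pairs $(E(a),E(b))$ for which $a$ and $b$ have a common $1$. It can read the messages and re-encode them, so it has size $O(N)$. Apply the second result with $\rho'=\rho/4$. Repeat the whole system, if needed, until it has at least $N$ constraints. Express each constraint by a bounded number of 3-clauses with fresh auxiliary bits.

If $a_s=1$, the pair $(E(a),E(e_s))$ is accepted, so the cost is zero. If $a_s=0$, this pair is at distance at least $\rho N'$ from every accepted input. Any $(u,v)$ is then at distance at least $\rho N'/2$ either from this pair or from all accepted inputs. In the second case, at least $cN$ clauses are violated. ∎

**Step 1: a polynomial that checks proofs.** Fix an integer $N$ with $n^{1/(J+1)}\le N\le\lceil\sqrt n\rceil$, to be chosen below. Choose a set of addresses $\mathcal L\subset[N]^J$ of size $D=\lceil n/N\rceil$. Index the examples by $n$ distinct pairs $(l,s)\in\mathcal L\times[N]$. Given the signs $\sigma$, define $a^l\in\{0,1\}^N$ by setting $a^l_s=1$ exactly when $(l,s)$ is an example with sign $-1$.

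We use the following real variables:

* the variables $u,v,\pi$ of Lemma 3;
* three fresh variables $t_1,t_2,t_3$ for each clause;
* address variables $p_{h,j}$, for $0\le h\le J$ and $j\in[N]$.

Write $\xi\in\mathbb R^k$ for the vector of all variables, so that $N'\le k\le C_1N\log^{C_1}n$.

Represent a literal by its variable or by one minus its variable. For a clause with literals $\ell_1,\ell_2,\ell_3$, put

$$
Q=t_1\ell_1+t_2\ell_2+t_3\ell_3-t_1t_2-t_1t_3-t_2t_3-1 .
$$

For Boolean literals, the maximum over $t\in\{0,1\}^3$ is $0$ if the clause is satisfied and $-1$ otherwise. For a binary string $e$, put

$$
H(u,e)=\sum_j\big[e_j(1-u_j)+(1-e_j)u_j\big].
$$

This is affine in $u$ and equals $\|u-e\|_1$ on the unit cube. Define

$$
P(\xi)=\frac{c_0N}2+\sum_{\text{clauses}}Q-\sum_{l\in\mathcal L}\Big(\prod_{h=1}^J\frac{p_{h,l_h}}{\sqrt k}\Big)H(u,E(a^l))-\sum_{s=1}^N\frac{p_{0,s}}{\sqrt k}\,H(v,E(e_s)).
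$$

The polynomial $P$ is multilinear of degree at most $J+1$.

Let $\xi^{l,s}$ equal $\sqrt k$ in the coordinates $p_{0,s},p_{1,l_1},\dots,p_{J,l_J}$ and zero elsewhere. On the box $\xi^{l,s}+[0,1]^k$, all address variables and all values of $H$ are nonnegative. Hence $P$ is nonincreasing in each address variable, and a maximizer may take all of them at their lower endpoints. By multilinearity, the remaining variables may be taken Boolean. Therefore

$$
\max_{\xi^{l,s}+[0,1]^k}P=\frac{c_0N}2-\operatorname{cost}(a^l,s)\quad
\begin{cases}=c_0N/2,&a^l_s=1,\\ \le-c_0N/2,&a^l_s=0.\end{cases}\tag{6}
$$

At the center of the box, each $Q$ is nonpositive and each $H$ equals $N'/2$. Thus $P\le c_0N/2-N'\le-c_0N/2$ there.

**Step 2: embedding in $\mathbb R^d$.** Let $\beta=\min\{1,\,B^2/(4r^2(2J+3))\}$, and suppose $\beta d\ge k$. Choose disjoint sets $I_1,\dots,I_k\subset[d]$ of size $m=\lfloor\beta d/k\rfloor$, and define

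$$
\xi_i(z):=\frac1{2rm}\sum_{j\in I_i}z_j .
$$

These linear functionals are orthogonal, with squared norm $d/(4r^2m)\le Ck$.

Let $x^{l,s}$ equal $2r(\xi^{l,s}_i+1/2)$ on $I_i$ and zero elsewhere. It does not depend on $\sigma$. The map $\xi(\cdot)$ sends $x^{l,s}+U_\infty$ onto $\xi^{l,s}+[0,1]^k$, and sends $x^{l,s}$ to the center. Moreover,

$$
|x^{l,s}|^2\le\frac\beta k\cdot4r^2\Big(2(J+1)k+\frac k2\Big)\le B^2 .
$$

**Step 3: the RKHS norm.** Write $P=\sum_Sc_S\prod_{i\in S}\xi_i$, and define the norm $\|P\|_*^2=\sum_Sc_S^2k^{|S|}$. Distinct monomials in orthogonal functionals are represented by orthogonal tensors. Since $a_0,\dots,a_{J+1}>0$, the function $w(|z|^2)P(\xi(z))$ has RKHS norm at most $C\|P\|_*$.

We bound the parts of $P$ separately.

* The constant and the clause sum contain a constant term of size at most $k$, at most $k$ linear monomials, and at most $2k$ quadratic monomials. These monomials are distinct because the $t$'s are fresh, and their coefficients are $\pm1$. The squared norm is at most $4k^3$.
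* Each address $l$ contributes squared norm at most $N'^2+N'k\le2k^2$, and different addresses involve different monomials. The total is at most $2Dk^2$.
* In the same way, the last sum has squared norm at most $2Nk^2$.

Thus $\|P\|_*\le Ck\sqrt{k+D}$. Normalize to obtain $f\in\mathcal F$. Recall that $m_f(x,-1)=-\sup_{x+U_\infty}f$ and that $w$ is bounded away from zero. By (6) and the estimate at the center, both conclusions of the theorem hold with margin

$$
\frac{cN}{k\sqrt{k+D}}\ge c\Big(\frac Nk\Big)^{3/2}\sqrt{\frac Nn}\ge\frac{\sqrt{N/n}}{C\log^Cn}.
$$

The first inequality uses $N^2\le4n$ and $D\le2n/N$.

Finally, take

$$
N=\min\Big\{\lceil\sqrt n\rceil,\ \Big\lfloor\frac{\beta d}{C_1\log^{C_1}n}\Big\rfloor\Big\}.
$$

This ensures $\beta d\ge k$, and the hypothesis on $d$ ensures $N\ge n^{1/(J+1)}$. Substituting gives the stated $\gamma$. ∎

### B.3 Proof of Theorem 3

We need two lemmas. The first approximates a subspace by the span of a few examples, with relative error. Related constructions are used in projective clustering [9].

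**Lemma 4.** *For any points $x_1,\dots,x_n$ and any subspace $V$ of dimension $k\ge1$, there is a subspace $W$, spanned by at most $Ck\log n$ of the points, such that $\operatorname{dist}(x_i,W)\le2\operatorname{dist}(x_i,V)$ for all $i$.*

*Proof.* The points lying in $V$ are spanned by at most $k$ of them. Include those, and rescale the other points to have distance $1$ from $V$.

Guruswami and Sinop [14] show that, for $s\ge k$, every matrix has a set of at most $s$ columns such that projecting onto their span has squared Frobenius error at most $(s+1)/(s+1-k)$ times the optimal rank-$k$ error. With $s=2k$, the average squared distance to the selected span is at most $2$. At least half of the points are therefore within distance $2$. Remove them and repeat, at most $1+\log_2n$ times. ∎

**Lemma 5.** *Let $S_u$ be the reflection in the hyperplane orthogonal to a unit vector $u$. A Hilbert-space-valued symmetric tensor $\theta$ of order $q\ge1$ satisfies $|\theta-S_u^{\otimes q}\theta|^2\le4q|\theta[u]|^2$.*

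*Proof.* Let $\Pi_i$ project the $i$th slot onto $u$. These projections commute, and $S_u^{\otimes q}=\prod_i(I-2\Pi_i)$. On each joint eigenspace, $(I-S_u^{\otimes q})^2\le4\sum_i\Pi_i$. By symmetry, $\langle\theta,\Pi_i\theta\rangle=|\theta[u]|^2$ for every $i$. ∎

**Step 1: approximation by degree.** Let $\Phi_q$ be the degree-$q$ component of $\Phi$. For $Q\ge1$, compare $z$ with a point $z'$ of equal norm such that $\cos\angle(z,z')=1-1/Q$. Assumption 2 gives

$$
2\sum_q|\Phi_q(z)|^2\big(1-(1-1/Q)^q\big)=|\Phi(z)-\Phi(z')|^2\le CQ^{-\nu}.
$$

Hence $\sum_{q\ge Q}|\Phi_q(z)|^2\le CQ^{-\nu}$.

Group the degrees into blocks $I_b=\{q:2^b-1\le q<2^{b+1}-1\}$, $b\ge0$. The corresponding components satisfy $|\Phi^{(b)}(z)|\le L_b:=C2^{-b\nu/2}$. Put

$$
b_*=\Big\lceil\frac2\nu\log_2\frac1\varepsilon\Big\rceil,\qquad\eta=\frac\varepsilon{b_*},\qquad k_b=\Big\lceil\frac{L_b^2}{\eta^2}\Big\rceil,\qquad k=\sum_{b<b_*}k_b\le C\eta^{-2}.
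$$

If $d\le k+1$, Proposition 1 suffices, so assume otherwise.

Let $f=\langle\theta,\Phi\rangle$ with $|\theta|\le1$. Discard the blocks $b\ge b_*$. Apply Lemma 2 to each remaining block, with accuracy $\eta$ and $\mathcal V=\{\Phi^{(b)}(z):|z|\le R\}$. This gives $g=\langle\hat\theta,\Phi\rangle$ with $|\hat\theta|\le2$ and $\sup|f-g|\le C\varepsilon$. Block $b$ of $\hat\theta$ is a combination of the features of at most $k_b$ points.

Choose an isometry $O:\mathbb R^d\to\mathbb R^k\oplus\mathbb R^{d-k}$ that sends all these points into $\mathbb R^k$. Let $T$ be its first component, and put $V=O^{-1}\mathbb R^k$ and $\tilde g=g\circ O^{-1}$. The function $\tilde g$ depends only on the first component of its argument and on the norm of the second. It is therefore determined by its restriction to $\mathbb R^{k+1}$.

**Step 2: sensitivity to reflections.** Let $\tilde\theta_q$ be the coefficient tensors of $\tilde g$. The quadratic form

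$$
u\mapsto4L_b^2\sum_{q\in I_b,\ q\ge1}q\,|\tilde\theta_q[u]|^2
$$

has rank at most $k_b$ and trace at most $32\cdot2^bL_b^2$. Write it as $|A_bu|^2$, where $A_b$ maps into $\mathbb R^{k_b}$, vanishes on $\mathbb R^{d-k}$, and satisfies $\|A_b\|_{\rm HS}^2\le C2^{b(1-\nu)}$. Lemma 5 and Cauchy–Schwarz in each block give

$$
\sup_{|z|\le R}|\tilde g(S_uz)-\tilde g(z)|\le\sum_{b<b_*}|A_bu|.\tag{7}
$$

**Step 3: signatures.** Take $W$ from Lemma 4, and decompose $x_i=w_i+v_i$ with $w_i\in W$ and $v_i\perp W$. Let $\zeta=\varepsilon^{C_2}$ for a sufficiently large constant $C_2$. The signature consists of:

1. the indices of the examples spanning $W$;
2. the class of $\tilde g$ in Lemma 2(a), in dimension $k+1$;
3. cells of operator-norm diameter $\zeta$ containing $T|_W$ and each $k_b\times k$ matrix $A_b$;
4. for each $b$, the class of $A_bO$ in Lemma 2(b), for the vectors $v_i/|v_i|$ with $v_i\ne0$ and accuracy $\eta$.

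Counting index sets and using volumetric nets, items 1–3 contribute at most $C\varepsilon^{-4}\log^C(n/\varepsilon)$ to the logarithm of the number of signatures. Since $2^{b_*}\le2\varepsilon^{-2/\nu}$, item 4 contributes at most

$$
C\sum_{b<b_*}\frac{2^{b(1-\nu)}}{\eta^2}\Big(\frac{2^{-b\nu}}{\eta^2}+\log n\Big)\le C\big(\varepsilon^{-4}+\varepsilon^{-2/\nu}\big)\log^C(n/\varepsilon).
$$

**Step 4: comparison.** Suppose $f$ and $f'$ have the same signature. Fix $i$, and put $p=Ox_i$ and $p'=O'x_i$. Isometries preserve $U_2$. By Step 1 and item 2, it therefore suffices to compare the robust margins of the single function $\tilde g$ at $p$ and $p'$.

Apply an orthogonal map of $\mathbb R^{d-k}$ to $p'$ so that its second component points opposite to that of $p$. Call the result $p''$. This changes neither the robust margin of $\tilde g$ nor the image under any $A_b$. We have $|p''|=|p|$ and

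$$
|p-p''|\ge\operatorname{dist}(x_i,V)\ge|v_i|/2.\tag{8}
$$

Also,

$$
A_b(p-p'')=A_b(T-T')w_i+(A_bO-A_b'O')v_i+(A_b'-A_b)O'v_i .
$$

By items 3 and 4, this vector has norm at most $\eta|v_i|+(\|A_b\|+1)B\zeta$. Since $\|A_b\|\le C\varepsilon^{-1/\nu}$, a large enough $C_2$ gives

$$
\sum_{b<b_*}|A_b(p-p'')|\le\varepsilon|v_i|+\varepsilon^{1+1/\nu}.\tag{9}
$$

If $|p-p''|\le\varepsilon^{1/\nu}$, Hölder continuity shows that the two margins differ by at most $C\varepsilon$. Otherwise, put $u=(p-p'')/|p-p''|$. By (8) and (9), $\sum_b|A_bu|\le3\varepsilon$. The reflection $S_u$ maps $p+U_2$ onto $p''+U_2$, so (7) and Lemma 1 show that the margins differ by at most $3\varepsilon$.

Thus $\mathcal M_n(C\varepsilon)$ is at most the number of signatures, which proves the entropy bound. Apply (1) with $\alpha$ of order $n^{-\min\{1/4,\nu/2\}}$. ∎

### B.4 Proof of Corollary 1

The Gaussian kernel satisfies Assumption 1 with $w(t)=e^{-t/2}$ and $a_q=1/q!$. Proposition 1 and Theorem 1 give the upper bound. For the lower bound, apply Theorem 2 with $1/(J+1)<\alpha$.

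For the polynomial kernel, take $w=1$, $a_q=\binom pq$ and $J=p-1$. ∎

### B.5 Proof of Corollary 2

Suppose that, for every $b\in\{0,1\}^n$, some $f_b\in\mathcal F$ has supremum at least $h$ on $x_i+U_2$ when $b_i=1$, and at most $h/2$ when $b_i=0$. Taking labels $-1$ and $b_i=\mathbf 1\{\sigma_i=-1\}$ then gives $\mathfrak R_n(U_2)\ge h/4$. We construct such functions for both kernels. Below, $e_0,\dots,e_{n+1}$ are orthonormal.

**Exponential-power kernels.** Let $\mu$ be the positive $\nu$-stable law. By [13, XIII.6],

$$
K(z,z')=\int_0^\infty e^{-s|z-z'|^2}\mu(ds),\qquad\mu([S,\infty))\ge cS^{-\nu}\quad(S\ge1).
$$

Expanding $e^{2s\langle z,z'\rangle}$ gives the form in Assumption 2. For $\rho>0$, the coefficient $c_q(\rho)\in L^2(\mu)$ is $s\mapsto e^{-s\rho^2}\sqrt{(2s)^q/q!}$; at the origin only $c_0(0)=1$ is needed. Also,

$$
|\Phi(z)-\Phi(z')|^2=2-2K(z,z')\le2|z-z'|^{2\nu}.
$$

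Theorem 3 gives the upper bound.

For the lower bound, put $\beta=\min\{B,r/2\}$ and $x_i=\beta e_i$. Let

$$
z_b=\frac\beta{\sqrt n}\sum_ib_ie_i+t_be_0,
$$

with $t_b$ chosen so that $|z_b|^2=r^2-\beta^2+2\beta^2/\sqrt n$. Then $|z_b-x_i|^2=r^2+2\beta^2(1-b_i)/\sqrt n$. Thus $z_b$ belongs to $x_i+U_2$ when $b_i=1$, and is at distance at least $c/\sqrt n$ from it otherwise.

Take $S=Cn$ and $h^2=\mu([S,\infty))$, and define

$$
f_b(z)=\frac1h\int_S^\infty e^{-s|z-z_b|^2}\mu(ds).
$$

Its coefficient vector is the normalized restriction of $\Phi(z_b)$ to $s\ge S$, so $f_b\in\mathcal F$. We have $f_b(z_b)=h$ and $f_b(z)\le he^{-S|z-z_b|^2}$. For $C$ large enough, these functions have the required property, with $h\ge cn^{-\nu/2}$.

**The neural tangent kernel.** Since $\kappa_1'=\kappa_0$ and $\kappa_1(0)>0$, the series for $\arcsin$ shows that $\kappa(t)=\sum_qa_qt^q$ with $a_q\ge0$ and $\sum_{q\ge Q}a_q\ge cQ^{-1/2}$. Take $c_q(\rho)=\sqrt{a_q}\,\rho^{1-q}$ for $\rho>0$, and $c_q(0)=0$. With $\vartheta=\angle(z,z')$, we have $\kappa(1)-\kappa(\cos\vartheta)\le C\vartheta$ and $\sqrt{|z||z'|}\,\vartheta\le\frac\pi2|z-z'|$. Hence

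$$
|\Phi(z)-\Phi(z')|^2=\kappa(1)(|z|-|z'|)^2+2|z||z'|\big(\kappa(1)-\kappa(\cos\vartheta)\big)\le C|z-z'|.
$$

Assumption 2 holds with $\nu=1/2$, which gives the upper bound.

For the lower bound, let $\varphi=\arcsin(r/B)$ and $\lambda=\min\{\cos\varphi,1-\cos\varphi\}>0$. Put

$$
x_i=B\big(\sqrt{1-\lambda}\,e_0+\sqrt\lambda\,e_i\big),\qquad z_b=\frac{\cos\varphi-\lambda/\sqrt n}{\sqrt{1-\lambda}}\,e_0+\sqrt{\frac\lambda n}\sum_ib_ie_i+t_be_{n+1}.
$$

The first two terms of $z_b$ have squared norms at most $1-\lambda$ and $\lambda$, so we can choose $t_b$ to make $|z_b|=1$. Then

$$
\cos\angle(x_i,z_b)=\cos\varphi-\lambda(1-b_i)/\sqrt n\ge0 .
$$

The ball $x_i+U_2$ generates the cone of half-angle $\varphi$ about $x_i$. If $b_i=1$, it meets the ray through $z_b$. If $b_i=0$, all its points make an angle of at least $\lambda/\sqrt n$ with both $z_b$ and $-z_b$.

Take $Q=\lceil Cn\rceil$ and $H^2=\sum_{q\ge Q}a_q$. The function

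$$
f_b(z)=\frac{|z|}H\sum_{q\ge Q}a_q\cos^q\angle(z,z_b)
$$

belongs to $\mathcal F$. Its supremum on $x_i+U_2$ is at least $h:=(B-r)H$ if $b_i=1$. If $b_i=0$, it is at most $RH\cos^Q(\lambda/\sqrt n)\le h/2$ for $C$ large enough. Finally, $h\ge cn^{-1/4}$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

(a) The covering-number margin bound [1, Theorem 10.1], applied to the class $\{m_f\}$, states that

$$
\Pr\big\{\exists f\in\mathcal F:\ P(m_f\le0)\ge P_n(m_f<\gamma)+u\big\}\le2\,\mathcal M_{2n}(\gamma/4)\,e^{-nu^2/8}.
$$

Here we have bounded the maximum-norm covering number at scale $\gamma/2$ by $\mathcal M_{2n}(\gamma/4)$. Substitute the smaller of the entropy bounds in Proposition 1 and Theorem 1, and solve for $u$.

(b) Apply Theorem 2 with $J=1$ and $2n$ points. Let $P$ be uniform on these points, all labeled $-1$. The choice $\sigma\equiv1$ gives a predictor with zero robust error.

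Given a sample of size $n$, put $\sigma_i=1$ on the sampled points and $\sigma_i=-1$ on the others. The resulting predictor has the stated robust margin on the sample and classifies every clean point correctly. It can be attacked at every unsampled point, and these points have probability at least $1/2$. ∎
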